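# Weyl Laws for Separable Expansions of Matérn-Type Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of a random field on a product domain can be expanded into separable terms. How useful this is depends on the decay of the scores $\sigma_1\ge\sigma_2\ge\cdots$ of the expansion. We study this decay for covariances with a Matérn-type singularity of any order $\nu>0$ and real-analytic coefficients. For random surfaces we prove that $-\log\sigma_R$ has exact order $R^{1/3}$ whenever an explicit curvature of the local anisotropy does not vanish, which is the generic case. On a product of domains whose smaller dimension is $d$, the generic exponent is $1/(2d+1)$. For stationary surfaces that are either symmetric in each lag or tilted relative to the axes, the exponent is $1/2$ and we find the exact constant. In particular, the isotropic Matérn covariance has $-\log\sigma_R\sim\pi\sqrt{(2\nu+1)R}$, and no surface covariance of the same order in the class has asymptotically faster decay. In each of these cases we deduce how many separable terms are necessary and sufficient for root-$N$ covariance estimation.

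## 1 Introduction

Let $X(t,s)$ be a random field on a product domain $T\times S$, with covariance kernel $c$. Masak, Sarkar and Panaretos (2020) proposed to estimate $c$ by truncating its *separable expansion*
$$
c(t,s,t',s')=\sum_{r\ge1}\sigma_r\,a_r(t,t')\,b_r(s,s'), \tag{1.1}
$$
where $(a_r)$ and $(b_r)$ are orthonormal and the scores $\sigma_r$ decrease. Keeping $R$ terms costs about $R$ times as much as assuming separability. The resulting bias is $(\sum_{r>R}\sigma_r^2)^{1/2}$.

The case for this method is that many covariances should need far fewer separable terms than principal components. Masak, Sarkar and Panaretos support this expectation numerically, using a model of Gneiting (2002), and they derive rates under assumed decay of the scores. The stochastic error has been studied by Tsiligkaridis and Hero (2013) and by Puchkin and Rakhuba (2024). The present paper is about the bias. For principal components, the bias is governed by Weyl's law: the eigenvalues of a Matérn covariance of order $\nu$ on a planar domain are of order $R^{-1-\nu}$ (Widom, 1963). We ask for the corresponding law for the scores.

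Bounds on singular values based on the global smoothness of a kernel, such as those of Jeong and Townsend (2024), give only polynomial decay for rough fields. Much better upper bounds come from numerical analysis. Kronecker approximations of translation-invariant kernels with a polylogarithmic number of terms go back to Tyrtyshnikov (2004) and Hackbusch and Khoromskij (2006), and Litvinenko et al. (2019) treat the Matérn family. The closest two-sided result that we know is the root-exponential law of Widom (1966) for positive Hankel matrices. An isotropic kernel is a weighted Hankel kernel in $|t-t'|^2$ and $|s-s'|^2$, so our isotropic formula is an analogue of that law. We are not aware of matching lower bounds for tilted or non-stationary covariances.

Our contributions concern covariances of Matérn type with analytic coefficients (Definition 1).

1. We find the generic decay without stationarity (Theorem 1). For surfaces it is $\exp(-R^{1/3})$, up to constants in the exponent, however rough the sample paths are. The lower bound comes from a curvature that measures how the local anisotropy couples the two coordinates.
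2. We prove a Weyl law with an exact constant for stationary covariances that are radial in each factor, and for tilted stationary surfaces (Theorem 2). The radial constant is extremal over the whole class.
3. In these cases we determine the degree-of-separability needed for root-$N$ estimation (Corollary 1). For surfaces it has order $\log^2N$ or $\log^3N$. Principal components need a power of $N$ already for the Matérn covariance.

For surfaces on a rectangle, the results are summarised below. The angle $\theta$ is defined in Theorem 2.

| Covariance | $-\log\sigma_R$ |
|---|---|
| Gneiting's model (Proposition 1) | $\sim R\log R$ |
| Matérn type, stationary, symmetric in each lag | $\sim\pi\sqrt{(2\nu+1)R}$ |
| Matérn type, stationary, tilted | $\sim\sqrt{\pi\theta(2\nu+1)R}$ |
| Matérn type, non-zero curvature | $\asymp R^{1/3}$ |

Sections 2 and 3 describe the setting, Section 4 states the results, and the appendices contain the proofs.

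## 2 Mathematical Background

Let $T\subset\mathbb R^{d_1}$ and $S\subset\mathbb R^{d_2}$ be compact convex sets with non-empty interior, and put $d=\min(d_1,d_2)$. Surfaces correspond to $d_1=d_2=1$. We write $x=(t,s)$ and $y=(t',s')$.

Let $\mathscr C:L^2(S\times S)\to L^2(T\times T)$ be the integral operator with kernel $((t,t'),(s,s'))\mapsto c(x,y)$. The expansion (1.1) is its singular value decomposition. The *degree-of-separability* of a kernel is the rank of this rearranged operator.

For a compact operator $K$ with singular values $\sigma_r(K)$, put
$$
n(L;K)=\#\{r:\sigma_r(K)\ge e^{-L}\},\qquad n(L)=n(L;\mathscr C).
$$
Then $n(L)\asymp L^k$ is equivalent to $-\log\sigma_R\asymp R^{1/k}$, and $n(L)\sim WL^2$ is equivalent to $-\log\sigma_R\sim\sqrt{R/W}$. Asymptotic notation refers to $L\to\infty$ or $R\to\infty$, with constants depending on the kernel and the domains.

We use the standard inequalities
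$$
\sigma_r(PKQ)\le\|P\|\,\|Q\|\,\sigma_r(K),\qquad \sigma_{r+j}(K+K')\le\sigma_r(K)+\sigma_{j+1}(K'). \tag{2.1}
$$
Complexification does not change singular values, so complex test functions and approximants are allowed.

## 3 Covariances of Matérn Type

### 3.1 Definition and Examples

For $\nu>0$, let $\psi_\nu(q)=q^\nu$ if $\nu$ is not an integer, and $\psi_\nu(q)=q^\nu\log q$ otherwise.

**Definition 1.** A continuous kernel $c$ on $(T\times S)^2$ is of *Matérn type of order $\nu$* if it extends real-analytically near every $(x,y)$ with $x\neq y$, and near the diagonal
$$
c(x,y)=\Phi\big(x,y,\psi_\nu(q(x,y))\big).
$$
Here $q$ is real-analytic near the diagonal and satisfies
$$
q(x,x+v)=v^\top G(x)v+O(|v|^3)
$$
with $G(x)$ positive definite. The function $\Phi(x,y,w)$ is real-analytic near the points $(x,x,0)$, and $A(x)=\partial_w\Phi(x,x,0)$ does not vanish.

We call $c$ *stationary* if it is a function of $y-x$, analytic away from the origin. We call it *radial* if, in addition, it depends only on $|t-t'|$ and $|s-s'|$. For surfaces, radial means stationary and symmetric in each lag.

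**Example 1.** The Matérn function has the form
$$
q^{\nu/2}K_\nu(\sqrt q)=E_1(q)+\psi_\nu(q)E_2(q),
$$
with $E_1,E_2$ entire and $E_2(0)\ne0$. Hence Definition 1 covers:

- Matérn covariances with any geometric anisotropy;
- their deformations by analytic embeddings (Sampson and Guttorp, 1992);
- the non-stationary Matérn models of Paciorek and Schervish (2006), with analytic positive variance and analytic anisotropy.

In the last family, $G$ can be any analytic positive definite field. The powered exponential kernel $\exp(-q^\nu)$ and the generalised Cauchy kernel $(1+q^\nu)^{-\tau}$, with $q=|x-y|^2$ and $0<\nu<1$, are also covered.

### 3.2 Curvature

Split $G$ into blocks according to $x=(t,s)$. For unit vectors $\omega\in\mathbb R^{d_1}$ and $\omega'\in\mathbb R^{d_2}$, put $p=(t,\omega)$, $p'=(s,\omega')$ and
$$
g_{11}=\omega^\top G_{11}(x)\omega,\qquad g_{12}=\omega^\top G_{12}(x)\omega',\qquad g_{22}=\omega'^\top G_{22}(x)\omega'.
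$$
Let $z(p,p')$ be the root of $g_{11}+2g_{12}z+g_{22}z^2$ in the upper half-plane. Explicitly,
$$
\log z=\frac12\log\frac{g_{11}}{g_{22}}+i\varphi,\qquad \cos\varphi=-\frac{g_{12}}{\sqrt{g_{11}g_{22}}},\qquad 0<\varphi<\pi. \tag{3.1}
$$

**Definition 2.** The *curvature* is the complex matrix $\partial_p\partial_{p'}\log z$, of size $(2d_1-1)\times(2d_2-1)$. The *curvature rank* $m$ is its largest rank over all $(p,p')$.

Thus $0\le m\le2d-1$. For surfaces, $m=1$ unless both $\log(G_{11}/G_{22})$ and the angle $\varphi$ are sums of a function of $t$ and a function of $s$.

**Remark 1 (Full rank is generic).** Let $E$ be the $d_1\times d_2$ matrix with ones on the diagonal and zeros elsewhere. Define $G^*$ by
$$
G^*_{11}=e^{2t^\top Es}I,\qquad G^*_{12}=\tfrac12e^{t^\top Es}E,\qquad G^*_{22}=I.
$$
Then $\log z=t^\top Es+i\arccos(-\omega^\top E\omega'/2)$. When $\omega$ and $\omega'$ are the first coordinate vectors, its mixed Hessian has rank $d+(d-1)$.

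For any $G$, the corresponding minor for $(1-\epsilon)G+\epsilon G^*$ is analytic in $\epsilon\in[0,1]$ and non-zero at $\epsilon=1$. So it has finitely many zeros. Therefore $m=2d-1$ on a set of analytic fields $G$ that is open and dense in the $C^2$ topology.

## 4 Asymptotic Theory

Throughout, put
$$
\kappa=2\nu+\frac{d_1+d_2}{2}.
$$

### 4.1 General Covariances

**Theorem 1.** *Let $c$ be of Matérn type, with curvature rank $m$.*

1. *We have $n(L)\lesssim L^{2d+1}$. If $c$ is stationary, then $n(L)\lesssim L^{d+1}$.*
2. *We have $n(L)\gtrsim L^{m+2}$. In particular, if $m=2d-1$, then*
$$
-\log\sigma_R\asymp R^{1/(2d+1)}.
$$
3. *Suppose that $G(x)=\gamma(x)G_0$ for a positive function $\gamma$ and a constant matrix $G_0$. Regard $\mu=A\gamma^\nu$ as an integral kernel on $T'\times S'$, where $T'$ and $S'$ are compact subsets of the interiors of $T$ and $S$. Then, for some $c_1>0$,*
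$$
n(L)\gtrsim L^2\,n(c_1L;\mu).
$$

The exponents do not depend on $\nu$. If one factor is a time interval, then $d=1$, and the generic exponent is $1/3$ in every spatial dimension.

Part 3 concerns fields whose variance and range vary, but whose anisotropy does not. It shows that $n(L)=O(L^2)$ is possible only if $\mu$ has finite rank. If the singular values of $\mu$ decay no faster than geometrically, then for surfaces the exponent is again $1/3$.

**Remark 2.** If analyticity in Definition 1 is replaced by infinite differentiability, the scores still decay faster than every power of $R$ (Appendix B.1).

### 4.2 Stationary Covariances

**Theorem 2.** *Let $c$ be of Matérn type of order $\nu$.*

1. *Whether or not $c$ is stationary,*
$$
\liminf_{L\to\infty}\frac{n(L)}{L^2}\ge\frac1{\pi^2\kappa}.
$$
2. *If $c$ is radial, then $n(L)\sim L^2/(\pi^2\kappa)$. Equivalently,*
$$
\sigma_R=\exp\big\{-(\pi+o(1))\sqrt{\kappa R}\big\}.
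$$
3. *Let $d_1=d_2=1$, let $c$ be stationary, and suppose that $G_{12}\neq0$ at an interior point. Define $\theta\in(0,\pi/2)$ by $\cos\theta=|G_{12}|/\sqrt{G_{11}G_{22}}$ at that point. Then*
$$
n(L)\sim\frac{L^2}{\pi\theta\kappa}.
$$

These constants are phase-space volumes, as in Weyl's law. Let $e^{-u}$ be the size of the lag, and let $\xi$ be the frequency dual to $u$. The kernel then acts with strength about $e^{-\kappa u-\theta|\xi|}$, and
$$
\frac1{2\pi}\operatorname{area}\{(u,\xi):u\ge0,\ \kappa u+\theta|\xi|\le L\}=\frac{L^2}{2\pi\theta\kappa}.
$$
A radial kernel has one such region, with $\theta=\pi/2$. A tilted kernel has two, one for each sign of the lag. So an arbitrarily small tilt asymptotically at least doubles the number of terms needed.

The model used by Masak, Sarkar and Panaretos behaves differently.

**Proposition 1.** *Let $u=(1+|t-t'|^{2\alpha})^{-1}$ and*
$$
c(x,y)=u^\tau\exp\big(-u^{\beta\gamma}|s-s'|^{2\gamma}\big),
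$$
*where $\alpha,\beta,\gamma\in(0,1]$ and $\tau\geq0$. Then $-\log\sigma_R=R\log R+O(R)$.*

This kernel is either analytic or singular along all of $\{t=t'\}$ or $\{s=s'\}$. Stein (2005) criticised such ridges on modelling grounds. By Theorem 2, a covariance of Matérn type, which is singular only at $x=y$, cannot have even geometrically decaying scores.

### 4.3 Degree-of-separability Selection

Let $X_1,\dots,X_N$ be independent copies of $X$, with $\mathbb E\|X\|^4<\infty$ and covariance operator $C$. Let $\widehat C_{R,N}$ be the best $R$-separable approximation of the empirical covariance. We call an estimator root-$N$ consistent if its Hilbert–Schmidt error is $O_{\mathbb P}(N^{-1/2})$.

**Corollary 1.** *Let $c$ be of Matérn type.*

1. *In the setting of part 2 or 3 of Theorem 2, write $n(L)\sim WL^2$ and fix $\epsilon\in(0,1)$. If $R_N\ge(1+\epsilon)(W/4)\log^2N$, then $\widehat C_{R_N,N}$ is root-$N$ consistent. No estimator with degree-of-separability at most $(1-\epsilon)(W/4)\log^2N$ is root-$N$ consistent.*
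2. *If $m=2d-1$, the same two statements hold with thresholds $c_2\log^{2d+1}N$ and $c_3\log^{2d+1}N$, for some $c_2>c_3>0$.*

For comparison, the eigenvalue law quoted in the introduction shows that a root-$N$ consistent low-rank estimator of a planar Matérn covariance needs rank of order at least $N^{1/(2\nu+1)}$.

**Remark 3.** We do not determine the constant in the generic case of Theorem 1. When $m<2d-1$, our upper and lower exponents need not agree.

## Appendices

Appendix A analyses the kernel on one range of scales. Appendices B and C prove the upper and lower bounds in Theorems 1 and 2. Appendix D proves Proposition 1 and Corollary 1. Throughout, $J=\lceil2L\rceil$, so that $2^{-J}$ is exponentially smaller than $e^{-L}$.

## A Local Analysis

### A.1 Polar Coordinates

Fix compact sets $T'\subset\operatorname{int}T$ and $S'\subset\operatorname{int}S$. A *base point* is a real pair $(p,p')$ with $t\in T'$ and $s\in S'$. Near a base point we use analytic local coordinates for $p$ and $p'$, and allow them to be complex. For small $h,k>0$, write
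$$
c(p,p';h,k)=c\big((t,s),(t+h\omega,s+k\omega')\big)=\Phi_0+f,\qquad \Phi_0=\Phi(x,y,0).
$$
In these variables,
$$
q=g_{11}h^2+2g_{12}hk+g_{22}k^2+O\big((|h|+|k|)^3\big).
$$
Call $(p,p')$ *admissible* if it lies within $\delta_0$ of a base point. By compactness, we can choose $\rho,\eta,\delta_0,r_0>0$ so that the following hold uniformly for admissible pairs.

**(A1)** If $0<h,k\le r_0$, then $\operatorname{Re}q>0$. Hence $c$ is bounded and holomorphic in $(p,p')$. Also, $\Phi_0$ is bounded and holomorphic in $h$ on $|h|\le2r_0$.

**(A2)** If $0<|k|\le r_0$, $|\arg k|<\pi$ and $|h|\le\rho|k|$, then $\operatorname{Re}(q/k^2)>0$. The formula $\log q=2\log k+\log(q/k^2)$ continues $f$ to a bounded function, holomorphic in $h$ on this disc. Similarly, for $0<h\le r_0$, the function $f$ is bounded and holomorphic in $k$ on $|k|\le\rho h$.

**(A3)** The angle $\varphi$ of the base point lies in $[2\eta,\pi-2\eta]$. For $0<h\le\rho r_0$, the function $k\mapsto q$ has exactly two zeros in $|k|\le r_0$. They are simple, lie in $\rho h<|k|<h/\rho$, and have arguments within $\eta/2$ of $\pm\varphi$. The upper one is $k_0=h(z+O(h))$.

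To see (A3), note that $h^{-2}q(h,h\zeta)$ is holomorphic for small $h$ and $|\zeta|\le1/\rho$. At $h=0$ it is a quadratic with simple roots. Other zeros are excluded by (A2).

Put $\Lambda=\log(2/\rho)$. Fix $\ell>2\Lambda+1$, let $\ell'=\ell-2\Lambda$, and define
$$
I(r)=[re^{-\ell},r],\qquad I'(r)=[re^{-\ell+\Lambda},re^{-\Lambda}],\qquad r\le r_0.
$$
We will let $L\to\infty$ first and $\ell\to\infty$ afterwards, so constants in error terms may depend on $\ell$. For $h\in I'(r)$, (A2) and Taylor's theorem give
$$
f=\begin{cases}
\displaystyle\sum_{j<J}h^jf_j^+(p,p';k)+O(2^{-J}),& r\le|k|\le r_0,\\[3mm]
\displaystyle\sum_{j<J}k^jf_j^-(p,p';h)+O(2^{-J}),& |k|\le re^{-\ell}.
\end{cases} \tag{A.1}
$$

### A.2 The Truncated Mellin Transform

For $h\in I'(r)$ and real $\xi$, let
$$
F(h,\xi)=\int_{I(r)}f(p,p';h,k)\,k^{i\xi-1}\,dk.
$$
An *edge term* is a function of the form
$$
E(h,\xi)=\sum_{j<J}\alpha_j(p,p',\xi)\,h^j+\sum_{j<J}\alpha_j'(\xi)\,f_j^-(p,p';h)+O\Big(\frac{2^{-J}}{1+|\xi|}\Big). \tag{A.2}
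$$
The coefficients may depend on $r$, but the $\alpha'_j$ do not depend on $(p,p')$.

**Lemma A.1.**

1. *At a base point, fix $0<\theta'<\varphi$. For all sufficiently small $r$ and all real $\xi$,*
$$
F=E+O\big(r^{2\nu}|\log r|\,e^{-\theta'|\xi|}\big),
$$
*where $E$ is an edge term.*
2. *There is $c_0>0$, independent of $\ell$, such that the following holds for each fixed $\epsilon>0$. Uniformly for admissible pairs, $e^{-L}\le r\le e^{-\epsilon L}$ and $\epsilon L\le\xi\le L^2$,*
$$
F=E+\xi^{-\nu-1}h^{2\nu+i\xi}z^{i\xi}\big\{\beta_\xi(p,p')+O(e^{-c_0\epsilon L})\big\}, \tag{A.3}
$$
*where $E$ is an edge term. The number $\beta_\xi$ does not depend on $h$ or $r$, and $|\beta_\xi|\asymp1$. If $G=\gamma G_0$, then at base points $\beta_\xi/(A\gamma^\nu)$ depends only on $\xi,\omega,\omega'$.*

*Proof.* For part 1, take $r$ so small that $q$ has no zero in $|\arg k|\le\theta'$. For $\xi\ge0$, deform $I(r)$ into the circular arcs $|k|=re^{-\ell}$ and $|k|=r$, joined by a segment on the ray $\arg k=\theta'$. We have $|k^{i\xi}|=e^{-\xi\arg k}$. Inserting (A.1) on the arcs therefore gives an edge term. On the segment,
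$$
|f|\lesssim|\psi_\nu(q)|\lesssim r^{2\nu}|\log r|.
$$
This proves the claim for $\xi\ge0$. Negative $\xi$ follows by conjugation.

For part 2, deform to the ray $\arg k=\pi-\eta$. The annular sector now contains the zero $k_0$. Slit it along the arc $k=k_0e^{i\tau}$, $0\le\tau\le\tau_1$, which ends on the ray. By (A3), $\tau_1\ge\eta/2$.

The slit sector is simply connected, and $f$ continues to a bounded holomorphic function there. On the two boundary arcs this continuation agrees with (A2), so they give an edge term. The ray contributes
$$
O\big(r^{2\nu}|\log r|\,|z^{i\xi}|\,e^{-\eta\xi/2}\big).
$$

It remains to integrate the jump across the slit. There $q=h^2\tau Q(h,\tau)$, where $Q$ is smooth up to $h=0$ and does not vanish. The two boundary values of $\log q$ differ by $2\pi i$. Hence the jump of $\psi_\nu(q)$ is a non-zero constant times $q^\nu$, whether or not $\nu$ is an integer. Moreover,
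$$
\Phi(x,y,w_1)-\Phi(x,y,w_2)=(w_1-w_2)\{A(x)+O(|x-y|+|w_1|+|w_2|)\}.
$$
So, for a constant $c_\nu\neq0$, the slit contributes
$$
c_\nu\,k_0^{i\xi}h^{2\nu}\int_0^{\tau_1}\tau^\nu\big\{A(x)Q(0,\tau)^\nu+O(r^{\min(1,\nu)})\big\}e^{-\xi\tau}\,d\tau.
$$
The branch of $Q^\nu$ is obtained by continuing $\log(h^{-2}q(h,h\zeta))$ from $\zeta>0$ to a fixed side of the slit. Define
$$
\beta_\xi=c_\nu A(x)\,\xi^{\nu+1}\int_0^{\eta/2}\tau^\nu Q(0,\tau)^\nu e^{-\xi\tau}\,d\tau.
$$
As $\xi\to\infty$, this converges uniformly to $c_\nu\Gamma(\nu+1)A(x)Q(0,0)^\nu\ne0$.

Since $k_0^{i\xi}=(zh)^{i\xi}(1+O(r\xi))$, the error inside the braces of (A.3) is at most $L^{O(1)}(r^{\min(1,\nu)}+e^{-\eta\xi/2})$. We may therefore take $c_0=\frac12\min(1,\nu,\eta/2)$.

Finally, if $G=\gamma G_0$, then $Q(0,\tau)/\gamma(x)$ does not depend on $x$. This gives the last claim. ∎

## B Upper Bounds

### B.1 Proof of Theorem 1, Part 1

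This part is a standard argument with geometric meshes, as in Guo and Babuška (1986) and Tyrtyshnikov (2004). By symmetry, assume $d=d_1$. For small $r=2^{-j}$, the set
$$
\{r/2<\max(|t'-t|,|s'-s|)\le r\}
$$
is a disjoint union of two products, each of a subset of $T\times T$ with a subset of $S\times S$. On it, write $t'=t+rv$.

We have $q\asymp r^2$ there, and a complex change of $(t,v)$ of size $\delta$ changes $q$ by $O(\delta r^2)$. Thus $c$ is bounded and holomorphic in $(t,v)$ on balls of a fixed radius $\delta$, uniformly in $r$, $s$ and $s'$.

Divide the range of $(t,v)$ into $O(1)$ cells of diameter at most $\delta/2$. On each cell, use the Taylor polynomial of degree less than $J$. This gives $O(L^{2d})$ separable terms, with error $O(2^{-J})$.

The region away from the diagonal is treated in the same way, by compactness. The region where both lags are below $e^{-2L}$ contributes Hilbert–Schmidt norm $O(e^{-2L})$, and we discard it. There remain $O(L)$ scales, so $n(L)\lesssim L^{2d+1}$. For a stationary kernel only $v$ needs to be expanded, which gives $O(L^d)$ terms per scale. ∎

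In the setting of Remark 2, the derivatives in $(t,v)$ of each fixed order $k$ are uniformly bounded. Polynomials of degree less than $k$ on cells of diameter $e^{-2L/k}$ then give $n(L)\lesssim Le^{4dL/k}$ for every $k$.

### B.2 Upper Bounds in Theorem 2

In the radial case, $c$ is a function of $h=|t'-t|$ and $k=|s'-s|$. Near the origin it equals $c(p,p';h,k)$ for any base point. Replacing $\omega'$ by $-\omega'$ if necessary, we may assume $\varphi\ge\pi/2$. In this case put $\theta=\pi/2$.

In the tilted case there are four such functions, one for each pair of signs of the lags. Their angles are $\theta$ or $\pi-\theta$.

In both cases, the measures induced on $h$ and $k$ have densities $O(h^{d_1-1})$ and $O(k^{d_2-1})$. Fix $\theta'<\theta$ and $\epsilon>0$, and choose $r_*$ small enough for part 1 of Lemma A.1.

On $\{h>r_*e^{-\Lambda}\}\cup\{k>r_*\}$, piecewise Taylor expansion in $h$ achieves error $O(2^{-J})$ with $O(L)$ terms. The same is true of $\Phi_0$ on the remaining rectangle. We discard the strip $h\le e^{-3L}$, and cover the remaining values of $h$ by the adjacent intervals $I'(r_j)$, where
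$$
r_j=r_*e^{-j\ell'},\qquad 0\le j\le3L/\ell'.
$$

For $h\in I'(r_j)$ and $k\notin I(r_j)$, use (A.1). For $k\in I(r_j)$, use the Fourier series in $\log k$,
$$
f=\frac1\ell\sum_{\xi\in(2\pi/\ell)\mathbb Z}F(h,\xi)\,k^{-i\xi}.
$$
By Parseval's identity, the sum of the edge terms is within $O(2^{-J})$ in $L^2$ of a kernel whose dependence on $h$ lies in the span of the $2J$ functions appearing in (A.2). The same span serves for (A.1). Over all blocks and signs, these parts cost at most $8J(3L/\ell'+1)$ terms.

Of the remaining terms $(F-E)k^{-i\xi}$, keep those with
$$
\kappa j\ell'+\theta'|\xi|\le(1+\epsilon)L.
$$
The two measures contribute a factor $O(r_j^{(d_1+d_2)/2})$ to the norm. Hence the discarded terms have total norm at most $L^{O(1)}e^{-(1+\epsilon)L}$. The number of pairs $(j,\xi)$ kept is
$$
\frac{\ell}{\ell'}\,\frac{(1+\epsilon)^2L^2}{2\pi\theta'\kappa}+O(L).
$$

In the radial case each pair gives one separable term. In the tilted case it gives two, one for each sign of $s'-s$, since both signs of $t'-t$ use the same function $k^{-i\xi}\mathbf 1_{I(r_j)}(k)$.

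The total error is less than $e^{-L}$ for large $L$. Divide the number of terms by $L^2$ and let $L\to\infty$. Then let $\ell\to\infty$, $\epsilon\to0$ and $\theta'\to\theta$. This proves both upper bounds. ∎

## C Lower Bounds

### C.1 Counting in Phase Space

Let $p_1,\dots,p_M$ and $p'_1,\dots,p'_M$ be points such that every pair $(p_a,p'_b)$ is admissible. They may depend on $L$, subject to $M\le L^{O(1)}$. Let
$$
K:L^2\big((0,r_0),k^{d_2-1}dk\big)^M\to L^2\big((0,r_0),h^{d_1-1}dh\big)^M
$$
have the matrix kernel $[c(p_a,p'_b;h,k)]_{a,b}$. Put $z_{ab}=z(p_a,p_b')$ and
$$
\Sigma(\xi)=\big[\beta_\xi(p_a,p'_b)\,z_{ab}^{i\xi}\big]_{a,b}.
$$

**Lemma C.1.** *Fix $\theta,\epsilon>0$ and $0\le\lambda\le c_0\epsilon\theta/2$. Suppose that, for $\epsilon L\le\xi\le L/\theta$,*
$$
|z_{ab}^{i\xi}|\le e^{-\theta\xi},\qquad \|\Sigma(\xi)^{-1}\|\le L^{O(1)}e^{(\theta+\lambda)\xi}. \tag{C.1}
$$
*Let $\Omega=\{(u,v):u,v\ge\epsilon,\ \kappa u+(\theta+\lambda)v\le1\}$. Then*
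$$
\liminf_{L\to\infty}\frac{n(L+\sqrt L;K)}{ML^2}\ge\frac{\operatorname{area}(\Omega)}{2\pi}.
$$
*If all the points are real, the right-hand side can be doubled.*

*Proof.* Let $\mathcal I$ be the set of pairs $(r,\xi)$ such that $r=e^{-j\ell}$ for an integer $j$, $\xi\in(2\pi/\ell')\mathbb Z$, and $(j\ell,\xi)\in L\Omega$. Then
$$
|\mathcal I|=\Big(\frac{\ell'}{2\pi\ell}\operatorname{area}(\Omega)+o(1)\Big)L^2.
$$
Since $\kappa>1$, at most $L/\ell$ values of $r$ occur, and part 2 of Lemma A.1 applies to all pairs in $\mathcal I$.

We form a square matrix $Z$ of order $M|\mathcal I|$. For $(r,\xi)\in\mathcal I$ and $b\le M$, apply $K$ to the input
$$
r^{d_2/2}k^{i\xi-d_2}\mathbf 1_{I(r)}(k)\,e_b,
$$
where $e_b$ is a coordinate vector. Then apply the functionals
$$
U\longmapsto\frac{r^{2\nu+d_1/2}}{\ell'}\int_{I'(r)}U_a(h)\,h^{-2\nu-i\xi-1}\,dh,
$$
indexed by $(r,\xi)\in\mathcal I$ and $a\le M$. Each input and each functional has norm $O(1)$. Therefore
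$$
\sigma_j(Z)\le L^{O(1)}\sigma_j(K). \tag{C.2}
$$

Consider the rows belonging to one value of $r$. Three contributions to them have low rank: that of $\Phi_0$, that of inputs at other scales, and that of the edge terms. Indeed, by (A1), (A.1) and (A.2), their outputs on $I'(r)$ lie within $O(2^{-J})$ of the span of
$$
h^je_a\quad\text{and}\quad\big(f_j^-(p_a,p'_b;h)\big)_{a=1}^M .
$$
Here $j<J$, the first family is indexed by $(j,a)$, and the second by $(j,b)$. The span has dimension at most $2MJ$.

What remains is the last term of (A.3). The functions $h^{i\xi}$, $\xi\in(2\pi/\ell')\mathbb Z$, are orthogonal on $I'(r)$ for the measure $dh/h$. Consequently,
$$
Z=D+\Delta+Z_1+Z_2,\qquad \operatorname{rank}Z_1\le\frac{5ML^2}\ell,\qquad \|Z_2\|\le L^{O(1)}2^{-J}.
$$
Here $D$ is block diagonal, with blocks $r^\kappa\xi^{-\nu-1}\Sigma(\xi)$. The entries of $\Delta$ in column $(r,\xi,b)$ are $O(r^\kappa e^{-\theta\xi-c_0\epsilon L})$.

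By (C.1), the definition of $\Omega$ and the bound $\lambda\xi\le c_0\epsilon L/2$,
$$
\|D^{-1}\|\le L^{O(1)}e^L,\qquad \|\Delta D^{-1}\|\le L^{O(1)}e^{-c_0\epsilon L/2}.
$$
So every singular value of $D+\Delta+Z_2$ is at least $L^{-O(1)}e^{-L}$. By (2.1) and (C.2), for large $L$,
$$
n(L+\sqrt L;K)\ge M|\mathcal I|-5ML^2/\ell.
$$
Now let $L\to\infty$ and then $\ell\to\infty$.

For real points, $F(h,-\xi)=\overline{F(h,\xi)}$. We may then include $(r,-\xi)$ along with $(r,\xi)$, which doubles $|\mathcal I|$. ∎

### C.2 Returning to the Covariance

**Lemma C.2.** *There are $\delta_1,c_4>0$ such that the following hold for large $L$.*

1. *If every $(p_a,p'_b)$ is a base point, then $n(L+2\sqrt L)\ge n(L+\sqrt L;K)$.*
2. *If all these pairs lie within $\delta_1$ of one base point, then $n(c_4L)\ge n(L+\sqrt L;K)$.*

*Proof.* Take a real coordinate cube of half-width $\delta_1$, with normalised Lebesgue measure. Centre it at $p_a$ in the first case, and at the common base parameter in the second. Let $\phi_a$ be the polynomial that represents evaluation at $p_a$ on polynomials of degree less than $J$ in each coordinate.

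The Legendre polynomial of degree $j$ is bounded by $1$ on $[-1,1]$ and by $3^j$ on the unit disc. Hence $\|\phi_a\|_2\le L^{O(1)}$ in the first case. In the second case $\|\phi_a\|_2\le c_5^J$, where $c_5$ depends only on the dimension. Define $\phi'_b$ in the same way.

Use (A1) and expand $c$ in a Taylor series in $(p,p')$. If $\delta_1/\delta_0$ is small enough in terms of $c_5$, we obtain
$$
\iint c(p,p';h,k)\phi_a(p)\phi'_b(p')\,dp\,dp'=c(p_a,p'_b;h,k)+O(2^{-J}),
$$
uniformly for $0<h,k\le r_0$.

In polar coordinates, $dt\,dt'\asymp h^{d_1-1}dh\,dp$, and similarly on $S\times S$. Therefore
$$
K=P\mathscr CQ+O(M2^{-J}),
$$
where $\|P\|\,\|Q\|$ is at most $L^{O(1)}$ in the first case and $e^{O(L)}$ in the second. Both claims follow from (2.1). ∎

### C.3 Lower Bounds in Theorem 2

For part 1, take $M=1$ and a base point with $\varphi\le\pi/2$. This can be arranged by changing the sign of $\omega'$. Condition (C.1) holds with $\theta=\varphi$ and $\lambda=0$. As $\epsilon\to0$, the area of $\Omega$ tends to $1/(2\kappa\varphi)$. Lemmas C.1 and C.2 give
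$$
\liminf_{L\to\infty}\frac{n(L)}{L^2}\ge\frac1{2\pi\kappa\varphi}\ge\frac1{\pi^2\kappa}.
$$

For part 3, take $M=2$. Use the given interior point and both signs of $\omega$ and $\omega'$. Order the signs so that the diagonal pairs have angle $\theta$. The diagonal entries of $\Sigma(\xi)$ then have modulus $\asymp e^{-\theta\xi}$, and the other entries are $O(e^{-(\pi-\theta)\xi})$. Since $\theta<\pi/2$, (C.1) holds with $\lambda=0$. The lower limit is therefore at least $1/(\pi\theta\kappa)$.

Together with Appendix B.2, this proves Theorem 2. ∎

### C.4 Proof of Theorem 1, Part 2

The case $m=0$ follows from Theorem 2, so let $m\ge1$. We will find $M\asymp L^m$ complex points at which $\Sigma(\xi)$ is diagonally dominant after rescaling. The mixed Hessian plays the same role as in the theory of oscillatory integrals (Hörmander, 1973). The choice of weights is inspired by the treatment of complex phases in Sjöstrand (1982).

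Choose $T'$, $S'$ and a base point at which the curvature has an invertible $m\times m$ minor. Let $\varphi$ be its angle. Keep the corresponding coordinates $v,w\in\mathbb C^m$, centred at the base point, and freeze the others. Put $\Psi=i\log z$. After a complex linear change of $w$,
$$
\chi(v,w):=\Psi(v,w)-\Psi(v,0)-\Psi(0,w)+\Psi(0,0)=v^\top w+O\big(|v||w|(|v|+|w|)\big).
$$
Define
$$
H(v,w)=\operatorname{Re}\chi(v,w)-\tfrac12|w|^2.
$$
Near the origin, the real Hessian of $H$ in $w$ is at most $-I/2$. By the implicit function theorem, $H(v,\cdot)$ has a smooth critical point $w(v)=\bar v+O(|v|^2)$. For small $v$ and $v'$ it satisfies $|w(v)-w(v')|\ge|v-v'|/2$. Hence
$$
H(v,w(v'))\le H(v,w(v))-\tfrac1{16}|v-v'|^2. \tag{C.3}
$$

Fix $\epsilon>0$ with $\epsilon(\kappa+2\varphi)<1$. Let $v_1,\dots,v_M$ be the points of the lattice $BL^{-1/2}(\mathbb Z+i\mathbb Z)^m$ in the ball $|v|\le\delta$, and put $w_a=w(v_a)$. The constants $\delta$ and $B$ are chosen below. The lattice has real dimension $2m$, so $M\asymp L^m$. Let $p_a$ and $p'_a$ be the points with coordinates $v_a$ and $w_a$.

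Divide row $a$ of $\Sigma(\xi)$ by
$$
\exp\big[\xi\{\operatorname{Re}\Psi(v_a,0)+H(v_a,w_a)\}\big]=e^{-(\varphi+O(\delta))\xi},
$$
and divide column $b$ by
$$
\exp\big[\xi\{\operatorname{Re}\Psi(0,w_b)-\operatorname{Re}\Psi(0,0)+|w_b|^2/2\}\big]=e^{O(\delta)\xi}.
$$
The diagonal entries of the resulting matrix have modulus $\asymp1$. By (C.3), its entry $(a,b)$ is $O(e^{-\xi|v_a-v_b|^2/16})$. For $\xi\ge\epsilon L$, the off-diagonal row and column sums are therefore bounded by a constant times
$$
\sum_{j\in\mathbb Z^{2m}\setminus\{0\}}e^{-\epsilon B^2|j|^2/16}.
$$
For large fixed $B$, Schur's test shows that the rescaled matrix has a uniformly bounded inverse. Thus, with $c_6$ independent of $\delta$,
$$
|z_{ab}^{i\xi}|\le e^{-(\varphi-c_6\delta)\xi},\qquad \|\Sigma(\xi)^{-1}\|\lesssim e^{(\varphi+c_6\delta)\xi}.
$$

This is (C.1), with $\theta=\varphi-c_6\delta$ and $\lambda=2c_6\delta$. Choose $\delta$ so small that $\lambda\le c_0\epsilon\theta/2$, that $\theta+\lambda\le2\varphi$, and that part 2 of Lemma C.2 applies. Then $\Omega$ has positive area, and
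$$
n(c_4L)\gtrsim ML^2\asymp L^{m+2}.\qquad∎
$$

### C.5 Proof of Theorem 1, Part 3

Fix $\omega$ and $\omega'$. Then $z$ and its angle $\varphi$ do not depend on $x$. Choose $\epsilon,\lambda>0$ as allowed by Lemma C.1 with $\theta=\varphi$, so that $\Omega$ has positive area.

Put $M=n(\lambda\epsilon L;\mu)$. We may assume $M\ge1$. Since $\mu$ is analytic, piecewise Taylor expansion gives $M\le L^{O(1)}$.

We select points by the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). Let $V_j$ be the maximum of $|\det[\mu(t_a,s_b)]_{a,b\le j}|$ over $t_a\in T'$ and $s_b\in S'$, with $V_0=1$. Since $\mu$ has rank at least $M$, both $V_{M-1}$ and $V_M$ are positive.

Take points attaining $V_{M-1}$. By the Schur complement formula, they give an approximation of $\mu$ of rank $M-1$ with uniform error at most $V_M/V_{M-1}$. Hence
$$
V_M/V_{M-1}\gtrsim\sigma_M(\mu)\ge e^{-\lambda\epsilon L}.
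$$
Now take points attaining $V_M$. Cramer's rule gives
$$
\big\|[\mu(t_a,s_b)]^{-1}\big\|\le MV_{M-1}/V_M\lesssim Me^{\lambda\epsilon L}.
$$
By Lemma A.1, $\Sigma(\xi)$ equals $[\mu(t_a,s_b)]$ times a scalar of modulus $\asymp e^{-\varphi\xi}$. So (C.1) holds. Lemmas C.1 and C.2 yield $n(2L)\gtrsim L^2\,n(\lambda\epsilon L;\mu)$, which is the claim. ∎

## D Remaining Proofs

**Proof of Proposition 1.** Put $v=u^{\beta\gamma}$ and $w=|s-s'|^{2\gamma}$, and absorb the factor $u^\tau$ into the measure. The non-zero scores are the singular values of the kernel $e^{-vw}$ with respect to two finite, compactly supported measures. Each measure dominates a multiple of Lebesgue measure on some interval.

Truncating the exponential series gives $\sigma_{R+1}\le e^{O(R)}/R!$.

Conversely, the first $2R$ terms of the series define the operator
$$
V_1\operatorname{diag}\big((-1)^j/j!\big)_{j<2R}V_2^*,
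$$
where $V_i$ maps coefficient vectors to polynomials. Expansion in Legendre polynomials on the two intervals shows that the smallest singular value of each $V_i$ is at least $e^{-O(R)}$. Therefore
$$
\sigma_R\ge\frac{e^{-O(R)}}{(R-1)!}-\frac{e^{O(R)}}{(2R)!}.
$$
Stirling's formula completes the proof. ∎

**Proof of Corollary 1.** Put $e_R=(\sum_{r>R}\sigma_r^2)^{1/2}$. Every estimator with degree-of-separability at most $R$ has error at least $e_R$.

Let $\widehat C_N$ be the empirical covariance, and let $C_R$ be the truncation of (1.1) after $R$ terms. By optimality, $\|\widehat C_{R,N}-\widehat C_N\|_2\le\|C_R-\widehat C_N\|_2$. Hence
$$
\|\widehat C_{R,N}-C\|_2\le e_R+2\|\widehat C_N-C\|_2=e_R+O_{\mathbb P}(N^{-1/2}),
$$
uniformly in $R$. Summing the scores gives $-\log e_R\sim\sqrt{R/W}$ in the first case, and $-\log e_R\asymp R^{1/(2d+1)}$ in the second. Comparing these with $\frac12\log N$ proves both statements. ∎
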